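# A Second-Moment Proof of the Regret Bound for Information Provision with Information Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

Keskin, Li and Li study a seller who learns which of $m$ product features to display when clicks follow a logit model with an overload penalty $g$. They bound the expected regret of their explore-then-commit policy by a multiple of $\sqrt T\log T$. Their setting has bounded i.i.d. customer features with nonsingular covariance, a compact parameter box, a margin condition, and $g(m)\ne mg(1)$. We give a short, self-contained proof for the same policy under the same conditions. We cap the estimation error at one and bound it, on every sample path, by the norms of two sums of independent centered terms. It then suffices to add variances. The proof needs no concentration inequality, no lower bound on the eigenvalues of a random matrix, and no exceptional event. It also removes the factor $\log T$, and the resulting order $\sqrt T$ is exact for this policy.

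**Keywords:** information overload, binary logit, explore-then-commit, maximum likelihood, regret.

## 1 Introduction

A product page that says more can attract fewer clicks. A seller must therefore learn both what customers want to see and how much they can absorb. Keskin, Li and Li (n.d.), hereafter KLL, propose a policy for this task called LSAoN (Learning with Single, All, or Null Product Features). It experiments on the first $\lceil\sqrt T\rceil$ of $T$ customers and then acts on a projected maximum likelihood estimate. Their Theorem 1 states that, for some constants $\bar C$ and $\bar t_2$, its expected regret satisfies

$$
\Delta_\theta(T)\le \bar C\,2^m[(n+1)(m+1)+1]\sqrt T\log T \tag{1}
$$

for all $T\ge\bar t_2$ and all $\theta$ in the parameter box. Here $m$ and $n$ are the numbers of product and customer features. This paper gives a simpler proof of (1).

### 1.1 Motivating Example

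The difficulty is that the estimator can behave very badly. Take the instance that KLL calibrate to their field experiment, which has four displays and four parameters. When $T=2500$, the fullest display is tested 12 times and has click probability about $0.204$. With probability about $0.796^{12}\approx 6.5\%$ it receives no click, and then the likelihood has no maximizer.

The customary response is to identify the samples on which estimation works and to bound the probability of all other samples. However, a customer can cost the seller at most one click, no matter how poor the estimate is. So only the estimation error *capped at one* matters. This capped error obeys a single inequality on all samples, including those just described.

### 1.2 Our Setting

We keep KLL's model, policy and conditions, all restated in Section 2. Let $r$ be the capped error after $\tau$ experiments. Concavity of the log-likelihood gives

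$$
\gamma\mu\tau\,r^2\le \|S\|\,r+\gamma\|W\|_F\,r^2 .
$$

Here $\gamma,\mu>0$ are constants, $S$ is the gradient of the log-likelihood at the true parameter, and $W$ is the design matrix minus its mean. Moving the last term to the left would require showing that $W$ is small with high probability. We leave it on the right and use $r^2\le r$. Both $S$ and $W$ have second moments of order $\tau$, so $\mathbb E r^2=O(1/\tau)$.

Under the margin condition, each later customer costs $O(r^2)$ in expectation. The regret is thus $O(\tau+T/\tau)=O(\sqrt T)$.

### 1.3 Related Literature

The version of KLL available to us outlines its argument without detailed proofs. It first bounds the smallest eigenvalue of the empirical Fisher information with high probability, using two auxiliary matrices and two basis conditions. It then states a high-probability bound of order $\log\tau/\tau$ on the squared estimation error (their Proposition 2), which leads to (1).

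Related analyses also combine control of a random design matrix with tail bounds for the noise. Li et al. (2017) do so for generalized linear bandits, and Bastani et al. (2021) for greedy policies under a margin condition. For logistic regression, Chardon et al. (2024) combine a convex localization lemma with deviation bounds for the gradient and lower bounds for the Hessian. These works address adaptive sampling or sharp tail behavior, and (1) requires neither. In dynamic pricing, Broder and Rusmevichientong (2012) obtain regret of order $\sqrt T$ from a mean squared error bound, which they derive from a tail inequality for maximum likelihood.

Our ingredients are classical. Shrinking an estimator toward the truth by convexity appears in Hjort and Pollard (1993, Lemma 2) and van de Geer (2007, Lemma 4.2). Hjort and Pollard also note, in an asymptotic setting, that the fluctuation of a random quadratic term can be treated as a remainder. The passage from a margin condition to a quadratic loss is the comparison argument of Audibert and Tsybakov (2007, Lemma 5.1). The sorting observation in our Proposition 2 is KLL's Proposition 1, which we reprove in one sentence. Our contribution is to show that the pathwise inequality (5) below replaces the entire high-probability analysis behind (1).

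## 2 Problem Formulation

Customer features $X_1,X_2,\ldots$ are i.i.d. copies of a vector $X$ with compact support $\mathscr X\subset\mathbb R^n$, mean zero, and positive definite covariance $\Sigma_X$. Write $\bar x=(1,x)$. A display is a vector $a\in\{0,1\}^m$, and $|a|$ is its number of ones. The overload function $g$ is known and increasing, with $g(0)=0$.

The unknown parameter is $\theta=(\Theta,\alpha,\beta)$, where $\Theta\in\mathbb R^{m\times(n+1)}$, $\alpha\in\mathbb R^{n+1}$ and $\beta>0$. Listing $\Theta$ by rows, we regard $\theta$ as a point of a known compact rectangle $\mathscr B\subset\mathbb R^d$, where $d=(n+1)(m+1)+1$. Put

$$
\phi(a,x)=\big(a_1\bar x,\ldots,a_m\bar x,\ \bar x,\ -g(|a|)\big),
\qquad\text{so that}\qquad
\phi(a,x)\cdot\theta=\alpha\cdot\bar x+a\cdot\Theta\bar x-\beta g(|a|).
$$

With $\sigma(y)=1/(1+e^{-y})$, KLL's click probability is

$$
P(a;x,\theta)=\sigma(\phi(a,x)\cdot\theta).
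$$

In period $t$ the seller sees $X_t$, chooses $a_t$, and observes a click indicator $F_t$. Given $X_t$, $a_t$ and the past, $F_t$ is Bernoulli with mean $P(a_t;X_t,\theta)$. With $P^*(x,\theta)=\max_aP(a;x,\theta)$, the expected regret is

$$
\Delta_\theta(T)=\mathbb E\sum_{t=1}^T\big[P^*(X_t,\theta)-P(a_t;X_t,\theta)\big].
$$

**Assumption 1.** (MARGIN CONDITION) *There is a constant $C_*$ such that, for all displays $a\neq b$ and all $\kappa\ge0$,*

$$
\mathbb P\big(0<|P(a;X,\theta)-P(b;X,\theta)|\le\kappa\big)\le C_*\kappa .
$$

**Assumption 2.** (IDENTIFICATION) $g(m)\ne mg(1)$.

Assumption 1 is KLL's Assumption 1. They impose Assumption 2 in the paragraph preceding their theorem. It holds whenever $m>1$ and $g$ is strictly convex, and Section 4 shows that it cannot be dropped.

**The LSAoN policy.** Let $\tau=\lceil\sqrt T\rceil$.

1. *(Learning)* In periods $1,\ldots,\tau$, cycle through the $m+2$ displays in $\mathscr A=(\mathbf e_1,\ldots,\mathbf e_m,\mathbf 1,\mathbf 0)$.
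2. *(Estimation)* With $\phi_s=\phi(a_s,X_s)$, let $\hat\theta$ maximize the concave log-likelihood
$$
\ell(v)=\sum_{s=1}^{\tau}\big[F_s\,\phi_s\cdot v-\log(1+e^{\phi_s\cdot v})\big]
$$
over $v\in\mathbb R^d$. Let $\vartheta$ be the Euclidean projection of $\hat\theta$ onto $\mathscr B$.
3. *(Earning)* In each period $t>\tau$, choose a display maximizing $P(\,\cdot\,;X_t,\vartheta)$.

KLL leave the policy unspecified when $\ell$ has no maximizer. In that case we allow $\vartheta$ to be any point of $\mathscr B$ chosen from the learning data. This choice and all ties may be resolved by any measurable rules.

## 3 Analyzing the Explore-Then-Commit Policy

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Define the deterministic matrix

$$
M=\frac1{m+2}\sum_{a\in\mathscr A}\mathbb E\big[\phi(a,X)\phi(a,X)^\top\big]
$$

and three constants, none of which depends on $\theta$ or $T$:

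$$
L=\max_{a,\;x\in\mathscr X}\|\phi(a,x)\|,\qquad
\gamma=\tfrac12\,\sigma'\Big(L\big(1+\max_{v\in\mathscr B}\|v\|\big)\Big),\qquad
\mu=\tfrac12\lambda_{\min}(M).
$$

Clearly $L\ge1$ and $0<\gamma\le1/8$. To see that $\mu>0$, note that every $v=(\Theta',\alpha',\beta')\in\mathbb R^d$ satisfies

$$
\Big[\phi(\mathbf 1,x)-\sum_{i=1}^m\phi(\mathbf e_i,x)+(m-1)\phi(\mathbf 0,x)\Big]\cdot v=\beta'\,[mg(1)-g(m)]. \tag{2}
$$

If $v^\top Mv=0$, then $\phi(a,X)\cdot v=0$ almost surely for all $a\in\mathscr A$. By (2) and Assumption 2, $\beta'=0$. The displays $\mathbf 0$ and $\mathbf e_i$ then give $\alpha'\cdot\bar X=0$ and $\Theta'\bar X=0$ almost surely. Since $\mathbb E[\bar X\bar X^\top]=\operatorname{diag}(1,\Sigma_X)$ is positive definite, $v=0$.

Our first proposition is the main step.

**Proposition 1.** (CAPPED ESTIMATION ERROR) *Suppose that Assumption 2 holds and $\tau\ge m+2$. Then $r=\min\{1,\|\vartheta-\theta\|\}$ satisfies*

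$$
\mathbb E\,r^2\le\frac{L^4}{\gamma^2\mu^2\tau}.
$$

*Proof.* The set $K=\{u:\ell(\theta+u)\ge\ell(\theta)\}$ is closed and convex, and it contains $0$. It also contains a vector of length at least $r$. If $\hat\theta$ exists, take $\hat\theta-\theta$, since projection onto $\mathscr B$ does not increase the distance to $\theta$. If $\hat\theta$ does not exist, then $K$ is unbounded, since otherwise $\ell$ would attain its global maximum on the compact set $\theta+K$. Shrinking toward $0$, we find in either case a vector $u\in K$ with $\|u\|=r$.

Let

$$
S=\nabla\ell(\theta)=\sum_{s=1}^\tau\big(F_s-\sigma(\phi_s\cdot\theta)\big)\phi_s,\qquad
V=\sum_{s=1}^\tau\phi_s\phi_s^\top,\qquad W=V-\mathbb EV .
$$

Because $\sigma'(y)$ decreases in $|y|$, we have $-\nabla^2\ell(v)=\sum_s\sigma'(\phi_s\cdot v)\phi_s\phi_s^\top\succeq2\gamma V$ whenever $\|v-\theta\|\le1$. Taylor's formula gives

$$
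0\le\ell(\theta+u)-\ell(\theta)\le S\cdot u-\gamma\,u^\top Vu. \tag{3}
$$

Complete cycles fill at least half of the $\tau$ periods, so $\mathbb EV\succeq(\tau/2)M\succeq\mu\tau I$. Substituting $V=\mathbb EV+W$ into (3) yields

$$
\gamma\mu\tau\,r^2\le\|S\|\,r+\gamma\|W\|_F\,r^2. \tag{4}
$$

Use $r^2\le r$ in the last term and divide by $r$, the case $r=0$ being trivial. On every sample path,

$$
\gamma\mu\tau\,r\le\|S\|+\gamma\|W\|_F. \tag{5}
$$

The learning displays are deterministic, so the pairs $(X_s,F_s)$, $s\le\tau$, are independent. Hence $S$ and $W$ are each a sum of independent centered terms, and adding variances gives

$$
\mathbb E\|S\|^2\le\tau L^2/4,\qquad
\mathbb E\|W\|_F^2\le\sum_{s=1}^\tau\mathbb E\|\phi_s\|^4\le\tau L^4 .
$$

Squaring (5) and taking expectations, we obtain $(\gamma\mu\tau)^2\,\mathbb Er^2\le2\tau(L^2/4+\gamma^2L^4)\le\tau L^4$. ∎

Next we bound the cost of acting on an estimate. For $v\in\mathbb R^d$, let $R(x,v)$ be the largest loss $P^*(x,\theta)-P(a;x,\theta)$ among the displays $a$ that maximize $P(\,\cdot\,;x,v)$.

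**Proposition 2.** (SINGLE-PERIOD LOSS) *Suppose that Assumption 1 holds, and let $N=(m+1)2^m$. For every fixed $v\in\mathbb R^d$, with $r=\min\{1,\|v-\theta\|\}$,*

$$
\mathbb E\,R(X,v)\le NC_*L^2r^2 .
$$

*Proof.* Call a pair of displays *misranked* at $x$ if its members can be labeled $a,b$ so that

$$
P(a;x,\theta)<P(b;x,\theta)\quad\text{and}\quad P(a;x,v)\ge P(b;x,v).
$$

Click probabilities lie in $[0,1]$ and are $(L/4)$-Lipschitz in the parameter. A misranked pair therefore satisfies

$$
0<P(b;x,\theta)-P(a;x,\theta)\le\min\{1,\tfrac L2\|v-\theta\|\}\le Lr .
$$

By Assumption 1, any fixed pair is misranked at $X$ with probability at most $C_*Lr$. A maximizer under $v$ forms a misranked pair with every truly better display. Hence $R(x,v)\le Lr$, and $R(x,v)=0$ unless some pair is misranked. A union bound now proves the claim with $4^m$ in place of $N$.

It remains only to shorten the list of pairs. Since $\sigma$ is strictly increasing, misranking depends on a pair only through $\pm(\phi(b,x)-\phi(a,x))$. View displays as subsets of $\{1,\ldots,m\}$, put $z=\Theta\bar x$, and let $a$ be a maximizer under $v$ that is not truly optimal.

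- Suppose that $z_i<z_j$ for some $i\in a$ and $j\notin a$. Exchanging $i$ for $j$ improves $a$ and changes $\phi$ by $\phi(\mathbf e_j,x)-\phi(\mathbf e_i,x)$. So $\{\mathbf e_i,\mathbf e_j\}$ is misranked.
- Otherwise, $a$ is an initial segment of an ordering of the features by nonincreasing $z_i$. Each initial segment is best among displays of its size, so some initial segment $b$ is optimal. The misranked pair $\{a,b\}$ is then nested. For a nested pair, the change in $\phi$ is determined by the set difference and the size of the smaller set. There are at most $m2^m$ possibilities, and we fix one representative pair for each.

Thus a list of at most $\binom m2+m2^m\le N$ pairs, not depending on $x$, suffices for the union bound. ∎

Combining the two propositions gives the regret bound.

**Theorem 1.** (REGRET) *In the model of Section 2, suppose that Assumption 2 holds, and let $\bar C=1+C_*L^6/(\gamma\mu)^2$. For every $\theta\in\mathscr B$ satisfying Assumption 1 with constant $C_*$, and every $T\ge1$, the LSAoN policy has*

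$$
\Delta_\theta(T)\le\bar C\,2^m(m+1)\sqrt T .
$$

*In particular, (1) holds with this $\bar C$ and $\bar t_2=3$.*

*Proof.* If $\sqrt T<m+2$, then $\Delta_\theta(T)\le T\le(m+2)\sqrt T\le N\sqrt T$. Otherwise $\tau\ge m+2$. Each learning period costs at most one, and $X_t$ is independent of $\vartheta$ for $t>\tau$. Apply Proposition 2 conditionally on $\vartheta$, and then Proposition 1:

$$
\Delta_\theta(T)\le\tau+T\cdot NC_*L^2\cdot\frac{L^4}{\gamma^2\mu^2\tau}
\le\big[2+N(\bar C-1)\big]\sqrt T\le\bar CN\sqrt T .
$$

Finally, $m+1\le d$, and $\log T\ge1$ for $T\ge3$. ∎

As (1) requires, $\bar C$ is independent of $\theta$ and $T$. It depends on the dimensions and the other model primitives through $C_*$, $L$, $\gamma$ and $\mu$.

## 4 Discussion of the Bound

The following observations are not needed for Theorem 1.

### 4.1 Dependence on the Horizon

Under Assumptions 1 and 2, the order $\sqrt T$ is exact for LSAoN at every fixed $\theta$. Apply (2) with $v=\theta$. The coefficients on the left sum to zero, while the right side is nonzero because $\beta>0$. So for every $x$, the displays in $\mathscr A$ do not all have the same click probability, and one of them is suboptimal. Each complete cycle therefore has the same expected cost $\delta_\theta>0$, and

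$$
\Delta_\theta(T)\ge\delta_\theta\big\lfloor\sqrt T/(m+2)\big\rfloor .
$$

### 4.2 The Factor $2^m$

The shortened list in Proposition 2 can be skipped if one wants only (1). The plain union bound gives $\Delta_\theta(T)\le\bar C4^m\sqrt T$, which implies (1) after enlarging either constant.

When $g$ is convex, the list can be shortened further. Along the initial segments $a$, the value $\phi(a,x)\cdot\theta$ is then concave in $|a|$, so a suboptimal segment is beaten by an adjacent one. Only nested pairs differing in one feature are needed, and these have at most $m^2$ representatives. For convex $g$, Theorem 1 therefore holds with $2m^2$ in place of $2^m(m+1)$ and the same $\bar C$.

### 4.3 The Identification Condition

Without Assumption 2, bound (1) can fail. Take $m=3$ and $(g(0),g(1),g(2),g(3))=(0,2,3,6)$. Let $\mathscr B$ contain the two parameters with $\alpha=0$, $\Theta\bar x\equiv(2\beta-2)\mathbf 1$, and $\beta\in\{3,5\}$. For displays of sizes $0,1,2,3$, the values of $\phi\cdot\theta$ are

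$$
0,\qquad -2,\qquad \beta-4,\qquad -6 .
$$

Assumption 1 holds because these values do not depend on $x$. The policy never tests a display of size two, so its decisions have the same distribution under both parameters. Yet only the empty display is optimal when $\beta=3$, and only displays of size two are optimal when $\beta=5$. The sum of the two regrets therefore grows linearly in $T$.

## 5 Concluding Remark

The proof uses the bound of one click per customer to cap the estimation error, and it uses the cap to treat the fluctuation of the design matrix as additive noise. The only matrix that must be nonsingular is the deterministic matrix $M$. The variance computation relies on the learning displays being fixed in advance, so adaptive experimentation would require a further argument.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633.

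Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3):1329–1349.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980.

Chardon, H., Lerasle, M., and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. *arXiv preprint arXiv:2411.02137*.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

Keskin, N. B., Li, C., and Li, M. (n.d.). Information provision with information overload. Manuscript, Duke University and University of Houston.

Li, L., Lu, Y., and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. In *International Conference on Machine Learning*, pages 2071–2080. PMLR.

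van de Geer, S. A. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *arXiv preprint arXiv:0709.0844*.
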